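# Large-Sample Limits for Overlap-Restricted Data Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the clustering functors $\mathbf B_k$, $\mathbf B_k^c$, $\mathbf{VL}^k$ and $\mathbf{EL}^k$ compute on $n$ independent samples from a continuous, compactly supported density on $\mathbb R^d$, $d\ge2$. When $\log n\ll k\ll n$, each converges uniformly to a hierarchy governed by two density thresholds, and none is Hartigan consistent. The Jardine–Sibson method $\mathbf B_k$ erases modes that rise above their surroundings by a factor of at most $2^{d-1}$, while the two connectivity methods fill in shallow craters. When $1\ll k\ll\log n$ the second threshold disappears, and all four methods, suitably rescaled, recover the true merge height of any fixed pair of distinct points.

## 1. Introduction

A clustering method may be judged by how it responds to transformations of the data, or by what it reveals about the population behind the data. These two standards have mostly been applied to different methods.

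The first goes back to Jardine and Sibson [14], whose methods $\mathbf B_k$ and $\mathbf B_k^c$ resist chaining by letting clusters share up to $k-1$ points. It was developed by Kleinberg [15] and given categorical form by Carlsson and Mémoli [5]. Culbertson, Guralnik, Hansen and Stiller [8] extended the categorical theory to overlapping clusters (see also [9]). They placed $\mathbf B_k$ and $\mathbf B_k^c$ beside two methods $\mathbf{VL}^k$ and $\mathbf{EL}^k$ based on vertex and edge connectivity, and showed that all four are functorial for injective non-expansive maps.

The second standard is that of Hartigan [13], who asked that a method recover the components of the superlevel sets of a density. Single linkage fails his test in dimensions above one. Chaudhuri and Dasgupta [6] showed that a variant based on $k$ nearest neighbors passes it when $\log n\ll k\ll n$, and Eldridge, Belkin and Wang [10] strengthened the test to uniform convergence of merge heights. Persistence-based clustering [7] deliberately removes modes of small prominence.

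A third relevant subject is bootstrap percolation. The rule defining $\mathbf B_k$ is $K_{k+2}$-bootstrap percolation [3], and the graphs fixed by $\mathbf B_k^c$ are the $k$-closed graphs of [12]. We borrow the picture of rare seeds followed by growth from Aizenman and Lebowitz [2]. For the infection of vertices in planar random geometric graphs, Falgas-Ravry and Sarkar [11] showed that growth is decided by the contents of half a ball. The closest earlier result is that of Aamari, Arias-Castro and Berenfeld [1], who found the large-sample limit of coreness. Their Lemma 5.8 already contains the two thresholds that we obtain for the connectivity methods, as a criterion for belonging to the $k$-core.

This paper asks what the four functors of [8] estimate. One might expect the parameter $k$ to cure chaining as it does in [6]. We show instead that for $k\gg\log n$ each method needs one density to start a cluster, or a gap between clusters, and another to extend it (Theorem 13). For $\mathbf B_k$ and $\mathbf B_k^c$ the outcome is the hysteresis thresholding familiar from edge detection [4]. For $\mathbf{VL}^k$ and $\mathbf{EL}^k$, the step beyond [1] is to prove $k$-vertex-connectivity, where the core gives only a bound on degrees. It follows that all four methods fail Hartigan's test (Theorem 14). When $k$ grows more slowly than $\log n$, sampling noise supplies the missing seeds and the distortion vanishes (Theorem 16). All constants are explicit except one for $\mathbf B_k^c$, which we characterize as a critical value and bound between $1$ and $2$.

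## 2. Definitions

Throughout, $d\ge2$ and $X$ is a finite subset of $\mathbb R^d$. We write $B(z,r)$ for a closed ball, $\omega$ for the volume of the unit ball, and $v$ for volume divided by $\omega$. Fix a unit vector $e$ and call $x\cdot e$ the *height* of $x$. Put
$$\ell=v\big(B(0,1)\cap B(e,1)\big).$$
This lens properly contains a ball of diameter $1$ and is properly contained in a half ball, so $2^{-d}<\ell<\frac12$.

**Definition 1** ([8, 14]). Let $G$ be the graph on $X$ joining points at distance at most $\delta$.

1. A graph is *closed for $\mathbf B_k$* if any two vertices with $k$ pairwise adjacent common neighbors are adjacent. It is *closed for $\mathbf B_k^c$* if any two vertices with $k$ common neighbors are adjacent. The clusters of these two *closure methods* are the maximal cliques of the smallest closed graph containing $G$.
2. The clusters of the *connectivity methods* $\mathbf{VL}^k$ and $\mathbf{EL}^k$ are the maximal $k$-vertex-connected and $k$-edge-connected subgraphs of $G$, respectively.

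A cluster is *large* if it has more than $k$ points.

Only large clusters will concern us, so conventions about small ones do not matter. For each method, distinct large clusters share fewer than $k$ points. By functoriality, a large cluster stays inside a large cluster when points are added or $\delta$ is increased. Every large $\mathbf{VL}^k$ cluster lies in a large $\mathbf{EL}^k$ cluster. The latter lies in the *core* of $G$, the largest subgraph of minimum degree at least $k$.

Now let $f$ be a continuous probability density with compact support, and let $X_n$ consist of the first $n$ terms of an independent sequence drawn from $f$. We always assume that $k=k_n\to\infty$ and $k/n\to0$. By clustering *at level* $t>0$ we mean clustering at the scale
$$\delta_n(t)=\left(\frac{k}{n\omega t}\right)^{1/d}.$$
Where $f=t$, a ball of this radius holds about $k$ sample points.

**Definition 2.** For a method $\mathbf F$ and $x,y\in\mathbb R^d$, the *empirical merge height* $h_n^{\mathbf F}(x,y)$ is the supremum of the levels at which $\mathbf F$, applied to $X_n\cup\{x,y\}$, puts $x$ and $y$ in a common large cluster. The *true merge height* $m_f(x,y)$ is the supremum of the $t>0$ for which $x$ and $y$ lie in one component of $\{f>t\}$. Empty suprema are $0$.

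**Definition 3.** Each method $\mathbf F$ has a *front threshold* $\alpha$, a *seed threshold* $\beta$, and a decreasing family of sets $S_t$, given in Figure 1. We let $h^{\mathbf F}(x,y)$ be the supremum of the $t>0$ for which $x$ and $y$ lie in one component of $S_t$.

| Method | $\alpha$ | $\beta$ | $S_t$ |
|---|---|---|---|
| $\mathbf B_k$ | $2$ | $2^d$ | The union of the components of $\{f>\alpha t\}$ that meet $\{f>\beta t\}$ |
| $\mathbf B_k^c$ | $\alpha_d$ | $1/\ell$ | The union of the components of $\{f>\alpha t\}$ that meet $\{f>\beta t\}$ |
| $\mathbf{VL}^k$, $\mathbf{EL}^k$ | $2$ | $1$ | $\mathbb R^d$ minus the components of $\{f<\alpha t\}$ that meet $\{f<\beta t\}$ |

*Figure 1. The limiting hierarchies. The constant $\alpha_d\in[1,2]$ depends only on $d$ and is introduced in Definition 7.*

We will twice use the following standard *separation principle*. Let $\Omega$ be an open ball and let $D_1,\dots,D_m$ be disjoint compact sets. If two points are joined by a path in each $\Omega\setminus D_j$, then they are joined by a path in $\Omega\setminus\bigcup D_j$. This follows by induction from the Mayer–Vietoris sequence, since $H_1(\Omega)=0$. Note also that $\Omega$ minus a closed ball is connected, since $d\ge2$.

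## 3. Flat Clustering

This section is deterministic, and we take $\delta=1$. Its theorems involve constants $a,b$ and a radius $R$. They hold for all $R$ above a bound depending only on $a$, $b$ and $d$, and not on $k$ or $X$.

**Definition 4.** The set $X$ is *$a$-thick at $z$* if $|X\cap K|\ge k\,(a\,v(K)-1/R)$ for every convex $K\subseteq B(z,2R)$. It is *$a$-thin at $z$* if $|X\cap K|\le k\,(a\,v(K)+1/R)$ for every such $K$.

Suppose that $r=|x-c|$ is large, and put $u=(x-c)/r$. The hyperplane $(y-x)\cdot u=-2/r$ cuts $B(x,1)$ into two convex pieces, its *inner* and *outer halves* with respect to $c$. Their normalized volumes tend to $\frac12$ as $r\to\infty$. The identity
$$|y-c|^2=r^2+2r\,(y-x)\cdot u+|y-x|^2$$
shows that the inner half lies in $B(c,r-1/r)$. Hence every point of $B(x,1)$ at distance at least $r$ from $c$ lies in the outer half.

### 3.1. The closure methods

The closure of $G$ is built by adding one edge at a time. Counting a vertex among its own neighbors does not change either rule. In a closed graph, *a maximal clique contains every vertex having $k$ neighbors in it*.

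Call a point *active* if it is an end of an added edge. *The ends of an added edge are joined by a chain of active points with steps of length at most $2$.* To see this, suppose that $xy$ is added and that $w$ is a common neighbor. Either $xw$ and $wy$ are both edges of $G$, so that $|x-y|\le2$, or $w$ is active and we conclude by induction.

We first locate the threshold for starting a cluster.

**Theorem 5.** *Consider either closure method, with its seed threshold $\beta$.*

1. *If $a>\beta$ and $X$ is $a$-thick at $z$, then $X\cap B(z,R)$ lies in a large cluster.*
2. *Let $b<\beta$, and let $X$ be $b$-thin at every point of a set $Z$. Then a clique of $G$ whose convex hull meets $Z$ has fewer than $k$ points. If no point within distance $2$ of $\partial Z$ is active, then no point of $Z$ is active.*

*Proof.* (1) We find $r_0$, with $ar_0^d>1$, such that $X\cap B(w,r_0)$ is a clique of the closure for every $w\in B(z,R)$. These cliques have more than $k$ points, and those with nearby centers share at least $k$ points. They therefore all lie in one cluster.

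For $\mathbf B_k$ take $r_0=\frac12$. For $\mathbf B_k^c$, choose $\lambda>1$ with $a\,v(B(0,1)\cap B(\lambda e,1))>1$. Suppose that all pairs in $B(z,s)$ at distance at most $r$ are adjacent, where $s\le2R$ and $1\le r\le2$. Then any pair $x,y$ in $B(z,s-2)$ at distance at most $\lambda r$ has $k$ common neighbors in $B(x,r)\cap B(y,r)$, and so is adjacent. Starting from $s=2R$ and $r=1$, a bounded number of steps joins all pairs in $B(z,R+1)$ at distance at most $2$. Thus we may take $r_0=1$.

(2) The convex hull of a clique of $G$ has diameter at most $1$, so $v\le2^{-d}$ by the isodiametric inequality. Since $b<2^d$, this gives the first assertion.

For the second, let $xy$ be the first added edge with an end $x\in Z$. As $x$ is active, $B(x,2)\subseteq Z$. Until this moment the points of $Z$ have only their original edges. So the $k$ common neighbors lie in $B(x,1)$, and all of their edges belong to $G$. For $\mathbf B_k$ they form a clique of $G$, which is impossible. For $\mathbf B_k^c$ they lie in $B(x,1)\cap B(y,1)$. This lens has $v\le\ell$ because $|x-y|>1$, so it holds fewer than $k$ points. ∎

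A cluster that already exists can advance through much sparser data.

**Theorem 6.** *The following hold for $\mathbf B_k$, with $\alpha=2$.*

1. *Let $a>\alpha$, and let $X$ be $a$-thick along a path starting at $z$. In any closed graph on $X$ containing $G$, a maximal clique that contains $X\cap B(z,R)$ contains $X\cap B(w,R)$ for every $w$ on the path.*
2. *If $a<\alpha$ and $X$ is $a$-thin at $z$, then no point of $B(z,R/2)$ is active.*

*Proof.* (1) Suppose that the clique contains $X\cap B(w,R)$, and let $x\in X$ satisfy $R<|x-w|\le R+1/(2R)$. The inner half of $B(x,1)$ with respect to $w$ lies in $B(w,R)$ and holds at least $k$ points. Hence $x$ belongs to the clique. Now move $w$ along the path in steps of length at most $1/(2R)$.

(2) Let $H$ be $G$ together with all edges between points outside $B(z,R)$. Let $Q$ be a clique of $H$ meeting $B(z,R)$, and let $x$ be a point of $Q$ nearest to $z$. Then $Q\subseteq B(x,1)$. If $|x-z|\le R-1$, then $Q$ is a clique of $G$. Otherwise $Q$ lies in the outer half of $B(x,1)$ with respect to $z$. In either case $|Q|<k$.

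Consequently, two vertices with $k$ pairwise adjacent common neighbors in $H$ both lie outside $B(z,R)$, and are adjacent. So $H$ is closed and contains the closure of $G$. ∎

### 3.2. The front threshold of $\mathbf B_k^c$

The last argument does not apply to $\mathbf B_k^c$, where a point near a cluster can gain edges without joining it. We use a continuous model to show that a sharp threshold still exists.

By a *relation* we mean an open symmetric set $E\subseteq\mathbb R^d\times\mathbb R^d$. Write $E_x=\{y:(x,y)\in E\}$ and
$$\Phi_aE=E\cup\{(x,y):a\,v(E_x\cap E_y)>1\}.$$
This set is again open, because the inequality is witnessed by a compact subset of $E_x\cap E_y$. For an open set $A$, let $E(a,r,A)$ be the union of the iterates under $\Phi_a$ of
$$\{(x,y):|x-y|<r\}\cup(A\times A).$$
It is the smallest relation that contains this set and is fixed by $\Phi_a$. It increases with $a$, $r$ and $A$. For $\lambda>0$ and any volume-preserving $L$-Lipschitz homeomorphism $\varphi$, we have
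$$E(a,\lambda r,\lambda A)=\lambda E(a\lambda^d,r,A),\qquad \varphi E(a,r,A)\subseteq E(a,Lr,\varphi A).\tag{$*$}$$

**Definition 7.** Let $\Pi$ be the half-space of points of negative height. We let $\alpha_d$ be the infimum of the $a$ for which $E(a,1,\Pi)$ contains all pairs.

If $a\le1$, then $\Phi_a$ adds nothing. If $a>2$, then points of sufficiently small positive height become related to all of $\Pi$, and next to each other. Repeating this gives all pairs. Hence $1\le\alpha_d\le2$.

The relation $E(a,r,\Pi)$ is carried into itself by horizontal and downward translations. It is also *horizontally monotone*: among pairs with two given heights, a pair is related whenever one with at least as large a horizontal separation is. This property passes from $E$ to $\Phi_aE$. Indeed, slicing by height writes $v(E_x\cap E_y)$ as an integral of volumes of intersections of two balls, and these volumes do not decrease as the centers approach.

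**Lemma 8.** *If $ar^d<\alpha_d$ and $\rho>r$, then there is $\Delta>0$ such that every pair in $E(a,r,\Pi)$ with an end at height at least $\Delta$ has length less than $\rho$.*

*Proof.* By scaling we may take $r=1$. We may also assume $a>1$ and $\rho<2$. Choose $L>1$ with $L^2<\rho$ and $aL^{2d}<\alpha_d$.

We use the familiar logarithmic twist. For every $s>0$ there is $M(s)$ such that any rotation about a point $c$ agrees on $B(c,s)$ with a volume-preserving $L$-Lipschitz homeomorphism supported in $B(c,M(s))$. To construct it for $c=0$, write the rotation as $\exp J$, with $J$ skew-symmetric and $\|J\|\le\pi$. Then use $x\mapsto\exp(\tau(|x|)J)x$, where $\tau=1$ on $[0,s]$ and $\tau$ falls to $0$ with $|u\tau'(u)|\le(L-1)/\pi$. Put $M=M(2)$.

Suppose that there are related pairs $(x,y)$ of length at least $\rho$ with $x$ arbitrarily high. If $|x-y|\le2M+2$, a twist about $x$, moving points a bounded distance, makes the pair horizontal. If $|x-y|>2M+2$, two twists with disjoint supports carry $(x,y)$ to any chosen pair in $B(x,1)\times B(y,1)$. By $(*)$, all these pairs lie in $E(a,L,\Pi+2Me)$. Since $a>1$, that relation then contains $B(x,1)\times B(x,1)$.

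In both cases, after a bounded downward translation, we find that $E(a,L,\Pi)$ has horizontal pairs of length at least $\rho$ at arbitrarily large heights. It therefore contains every horizontal pair of length at most $\rho$, and so does its translate $E(a,L,\Pi-2Me)$.

Every pair of length less than $\rho$ is the image of such a horizontal pair under a twist that moves points by at most $2M$. So $E'=E(a,L^2,\Pi)$ contains all pairs of length less than $\rho$. With $\lambda=\rho/L^2>1$, it follows from $(*)$ that
$$E'\supseteq E(a,\rho,\Pi)=\lambda E(a\lambda^d,L^2,\Pi)\supseteq\lambda E'.$$
As $E'$ is a neighborhood of $(0,0)$, it contains all pairs. This contradicts $aL^{2d}<\alpha_d$. ∎

**Theorem 9.** *Both parts of Theorem 6 hold for $\mathbf B_k^c$, with $\alpha=\alpha_d$.*

*Proof.* (1) Suppose that $X$ is $a$-thick at $w$ and that $X\cap B(w,R)$ is a clique of the closed graph. As before, it suffices to find a fixed $\sigma>0$ such that each point of $X$ within $\sigma$ of the boundary sphere has $k$ neighbors in this clique. Choose coordinates with $w=-Re$, so that the origin is an arbitrary point of the sphere.

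Let $E^j$ be the $j$th iterate in the construction of $E(a,1,\Pi)$. We claim that for each $(p,q)\in E^j$ there are neighborhoods $N$ of $p$ and $N'$ of $q$ such that, for all large $R$, every point of $X\cap N$ is adjacent or equal to every point of $X\cap N'$. Here $N$, $N'$ and the bound on $R$ do not depend on $X$, $k$ or the closed graph.

For $j=0$ the claim holds because each compact subset of $\Pi$ lies in $B(-Re,R)$ for large $R$. If $(p,q)\in E^{j+1}\setminus E^j$, then $E^j_p\cap E^j_q$ contains a finite union $K$ of disjoint closed cubes with $a\,v(K)>1$. By induction and compactness, all points of $X$ sufficiently near $p$ or $q$ are adjacent to all of $X\cap K$. For large $R$ this set has at least $k$ points, which proves the claim.

Since $a>\alpha_d$, the claim applies to every pair. Apply it to the pairs $(0,q)$, with $q$ in a fixed closed ball of radius $2$ inside $\Pi$. Compactness gives the required $\sigma$.

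(2) The idea is to reflect the data in a large sphere and compare it with the continuous model. Take $z=0$. Since $a\ell<1$, we can choose $a<a_1<a_2$ and $1<r<\rho_1<\rho<2$ with
$$a_2r^d<\alpha_d,\qquad a\,v\big(B(0,\rho)\cap B(e,\rho)\big)<1.$$
Let $\Delta$ be given by Lemma 8 for $a_2$, $r$ and $\rho_1$. Let $A$ be the open ball of radius $R+2$ about $0$, and put $E=E(a_2,r,A)$. Comparing $A$ with its tangent half-spaces shows that every pair of $E$ with an end outside $B(0,R+2+\Delta)$ has length less than $\rho_1$.

Let $\Sigma=\{x:R-\Delta-11\le|x|\le R+1\}$ and $\iota(x)=(2R-|x|)\,x/|x|$. On the $1$-neighborhood of $\Sigma$, the map $\iota$ changes distances and volumes by factors tending uniformly to $1$ as $R\to\infty$. Partition space into cubes of diameter $\sigma$, where $1+2\sigma<r$ and $\rho_1+2\sigma<\rho$. By thinness, a cube $Q$ meeting $\Sigma$ holds at most $a_1k\,v(\iota Q)$ points.

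We can therefore assign to the points $x\in X\cap\Sigma$ disjoint sets $N_x$ with $v(N_x)=1/(a_1k)$, each inside the image under $\iota$ of the cube containing $x$. To the points with $|x|>R+1$ assign $N_x=B(0,R/2)$. Call two points with assigned sets *matched* if $N_x\times N_y\subseteq E$. This notion has three properties.

- (i) If two such points are adjacent in $G$, they are matched. For if both lie in $\Sigma$, all pairs in $N_x\times N_y$ have length less than $r$. Otherwise both sets lie in $A$.
- (ii) Two points matched with the same $k$ points are matched. For the sets assigned to those $k$ points have a union with $v\ge1/a_1>1/a_2$.
- (iii) If $x$ and $y$ are matched and $|x|\le R-\Delta-3$, then $|x-y|\le\rho$. For $N_x$ lies outside $B(0,R+2+\Delta)$, so $N_y$ lies within $\rho_1$ of it, and in particular $y\in\Sigma$.

We now show by induction that every added edge $xy$ joins matched points outside $B(0,R-\Delta-10)$. By (iii), all earlier edges with an end in $B(0,R-\Delta-3)$ have length at most $\rho$. If $|x|\le R-\Delta-10$, then $|x-y|\le2\rho$, and the common neighbors lie in $B(x,\rho)\cap B(y,\rho)$. Since $|x-y|>1$, this lens holds fewer than $k$ points, a contradiction.

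So $x$, and likewise $y$, lies outside $B(0,R-\Delta-10)$. By (i) and the inductive hypothesis, each is matched with all its current neighbors. By (ii) they are matched with each other. This completes the induction, and $R-\Delta-10\ge R/2$ for large $R$. ∎

### 3.3. The connectivity methods

For these methods it is the gaps between clusters that start and spread. The next statement is a local form of the mechanism behind [1, Lemma 5.8].

**Theorem 10.** *If $b<1$ and $X$ is $b$-thin at $z$, then $B(z,R)$ misses the core. If $a<2$, $X$ is $a$-thin along a path starting at $z$, and $B(z,R)$ misses the core, then so does $B(w,R)$ for every $w$ on the path.*

*Proof.* In the first case every point of $X\cap B(z,R)$ has fewer than $k$ neighbors. In the second, suppose that $w$ is the first point of the path for which $B(w,R)$ contains a core point $x$. Then $|x-w|=R$, and no core point is nearer to $w$. So the core neighbors of $x$ lie in the outer half of $B(x,1)$ with respect to $w$. This half holds fewer than $k$ points, a contradiction. ∎

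**Theorem 11.** *Let $a>2$ and $1<b\le a$. Let $Z$ be non-empty and connected, and put $W=\bigcup_{c\in Z}B(c,R)$. Suppose that for each $c\in Z$, either $X$ is $a$-thick at $c$, or $X$ is $b$-thick at $c$ and $B(c,2R)\subseteq W$. Then $X\cap W$ induces a $k$-vertex-connected subgraph of $G$ with more than $k$ vertices.*

*Proof.* Thickness gives $|X\cap W|>k$. Delete fewer than $k$ points from $X\cap W$ and call the remainder $Y$. We show that all components of $Y$ but one have small diameter, and then that there are no components of small diameter.

Put $W'=\bigcup_{c\in Z}B(c,R-\frac12)$ and $N=2^{d+1}$. Call $p\in W'$ *void* if its distance to $Y$ is at least $\frac12$. The open ball of radius $\frac12$ about a void point holds at least $k/N$ deleted points. So fewer than $N$ such balls can be disjoint, and the void points are covered by fewer than $N$ closed unit balls. Repeatedly replace two intersecting balls by one that contains both and has the sum of their radii. We obtain disjoint closed balls of total radius less than $N$ whose union $D$ contains every void point.

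By the separation principle each set $B(c,R-\frac12)\setminus D$ is connected. Two of these sets meet if their centers are within distance $1$. Hence $W'\setminus D$ is connected. For $p\in W'\setminus D$, the points of $Y$ at distance less than $\frac12$ from $p$ form a non-empty clique. The component of $Y$ containing this clique is a locally constant function of $p$, so it is a single component $Y_0$.

A point of $Y$ farther than $\frac12$ from $D$ is within $\frac12$ of some $p\in W'\setminus D$, and so belongs to $Y_0$. Thus any other component $A$, with its edges drawn as segments, lies within distance $1$ of $D$. It follows that $\operatorname{diam}A\le4N$.

Every point of $X\cap W$ outside $A$ and adjacent to $A$ has been deleted, so it remains to find $k$ such points. Choose $c\in Z$ such that $B(c,R)$ meets $A$, and let $x\in A$ be nearest to $c$. If $X$ is $a$-thick at $c$ and $|x-c|\ge R/2$, the inner half of $B(x,1)$ with respect to $c$ supplies them.

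In all other cases the $1$-neighborhood of $A$ lies in $W\cap B(c,2R)$. Take the open upper half of the unit ball about a highest point of $A$, and the open lower half of the unit ball about a lowest point. These two sets are disjoint and miss $A$. Together they hold at least $k(b-2/R)\ge k$ points. ∎

## 4. Hierarchical Clustering

We now let the level vary and the sample grow. At level $t$ we write $\delta=\delta_n(t)$, and understand $v$, thickness and thinness with $\delta$ as the unit of length. The tiling and Poissonization arguments below are standard [16].

Fix $t$ and $R$. Call $z$ *regular* for a sample $X$ if
$$\left|\frac{|X\cap K|}{k}-\frac{f(z)}{t}\,v(K)\right|\le\frac1{2R}\quad\text{for every convex }K\subseteq B(z,2R\delta).$$
Once $k\ge4R$, every set $X\cup\{x,y\}$ is both $f(z)/t$-thick and $f(z)/t$-thin at each regular point $z$. Tile space by closed lattice cubes of side $\delta$, and call a cube *bad* if it contains a point that is not regular.

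**Lemma 12.** *Let $X$ be $X_n$ or a Poisson process of intensity $nf$. There are $c,C>0$ such that, for large $n$, each cube is bad with probability at most $Ce^{-ck}$. Only $O(n)$ cubes can be bad.*

*Proof.* Subdivide into tiles of side $\sigma\delta$. The tiles meeting the boundary of a convex subset of $B(z,2R\delta)$ have total normalized volume $O(\sigma)$, uniformly in the subset. By uniform continuity of $f$, a tile $Q$ near $z$ holds $k\,(f(z)+o(1))\,v(Q)/t$ points on average. By Bernstein's inequality, the count differs from its mean by more than $\varepsilon k$ with probability exponentially small in $k$.

Only boundedly many tiles are relevant to a given cube. Choosing $\sigma$ and then $\varepsilon$ small gives the first claim. A cube farther than $2R\delta$ from the support of $f$ is never bad, which gives the second. ∎

### 4.1. Rapidly growing $k$

**Theorem 13.** *Suppose that $k/\log n\to\infty$, and let $\mathbf F$ be any of the four methods. Then almost surely*
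$$\sup_{x,y\in\mathbb R^d}\big|h_n^{\mathbf F}(x,y)-h^{\mathbf F}(x,y)\big|\to0.$$
*More precisely, let $0<s<t$. Almost surely, for all large $n$ and every set $X=X_n\cup\{x,y\}$:*

1. *the points of $X$ in any component of $S_t$ lie in a common large cluster at level $s$;*
2. *every large cluster at level $t$ lies in a single component of $S_s$.*

*Proof.* The convergence follows by applying (1) and (2) to consecutive terms of a fine finite grid of levels, since $S_t$ is empty for $t>\max f$. To prove (1) and (2), take $R$ large in terms of $t/s$ and $d$. By Lemma 12 and the Borel–Cantelli lemma, we may assume that every point is regular at both levels.

Consider first a closure method. A component of $S_t$ is open and connected, and at level $s$ the set $X$ is $\alpha t/s$-thick throughout it. At some point of the component, $X$ is $\beta t/s$-thick. Theorem 5(1) starts a large cluster there, and Theorem 6(1) or 9 extends it over the component. This proves (1).

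For (2), let $Z$ be the complement of $S_s$. Then $f\le\beta s$ on $Z$. Also $f\le\alpha s$ on $\partial Z$, because each component of $\{f>\alpha s\}$ is open and is either contained in $S_s$ or disjoint from it. At level $t$, Theorem 6(2) or 9 shows that no point within $R\delta/2$ of $\partial Z$ is active. By Theorem 5(2), no point of $Z$ is active either.

Suppose that a large cluster contains an active point $p$. Each of its other points is within $\delta$ of $p$, or is joined to $p$ by a chain of active points with steps at most $2\delta$. So the cluster lies in the component of $S_s$ containing $p$. A large cluster with no active point is a clique of $G$, and by Theorem 5(2) its convex hull lies in $S_s$. This proves (2).

Now consider a connectivity method, and let $Z$ be a component of the closed set $S_t$. Then $f\ge t$ on $Z$, and $f\ge2t$ on $\partial Z\subseteq\partial S_t$. For large $n$, it follows that $f\ge s+t$ within distance $R\delta_n(s)$ of $\partial Z$. Every other $c\in Z$ has $B(c,R\delta_n(s))\subseteq Z$. Thus Theorem 11 applies at level $s$, with $a=(s+t)/s$ and $b=t/s$. This proves (1).

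Finally, every $z\notin S_s$ is joined within $\{f<2s\}$ to a point where $f<s$. By Theorem 10, the ball $B(z,R\delta_n(t))$ misses the core at level $t$. A large cluster, with its edges drawn as segments, is therefore a connected subset of $S_s$. ∎

For the closure methods the limit can be written as
$$h^{\mathbf F}(x,y)=\sup_z\ \min\left\{\frac{m_f(x,z)}\alpha,\ \frac{m_f(y,z)}\alpha,\ \frac{f(z)}\beta\right\}.$$
Thus the two modes of a bimodal density give separate limiting clusters exactly when the lower peak is more than $\beta/\alpha$ times as high as the pass between them. This is pruning by prominence, as in [7], applied to $\log f$ and with a threshold fixed by the dimension. For $\mathbf B_k$ the ratio is $2^{d-1}$, which is $512$ in dimension ten. For $\mathbf B_k^c$ it is at least $1/(2\ell)>1$. This too grows exponentially with $d$, since the lens lies in a ball of radius $\sqrt3/2$.

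The connectivity methods instead fill any crater whose floor is at least half as high as its rim. In both cases there are modes that no choice of scale can separate.

**Theorem 14.** *Suppose that $k/\log n\to\infty$. For each of the four methods there are a density $f$ and distinct components $A,A'$ of a set $\{f\ge\lambda\}$ with the following property. Almost surely, for all large $n$, every cluster of $X_n$ at any scale that contains $A\cap X_n$ also meets $A'$. In particular, none of the methods is Hartigan consistent.*

*Proof.* Let $f$ be piecewise linear in $|x|$, with values proportional to $p,1,P,0$ at radii $0,1,2,3$, where $1<p\le P$. We measure densities and levels in units of the constant of proportionality. Fix $\lambda\in(1,p)$. Let $A$ be the central component of $\{f\ge\lambda\}$ and $A'$ the surrounding shell. Eventually $|A\cap X_n|>k$, so at each scale there is at most one cluster containing $A\cap X_n$, and it is large. As before, we may assume that every point is regular at the level $t$ chosen below.

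For a closure method, take $P=p<\beta/\alpha$ and choose $t$ with $p/\beta<t<1/\alpha$. By Theorem 13(2) there is no large cluster at level $t$ or above. At a lower level, the closure is a closed graph containing the threshold graph of level $t$. At level $t$ the sample is $1/t$-thick throughout $B(0,2)$. By Theorem 6(1) or 9, a cluster containing $A\cap X_n$ therefore extends along a radius into $A'$.

For a connectivity method, take $p=\frac32$, $P=3$ and $\frac34<t<t'<1$. Then $B(0,2)\subseteq S_{t'}$. By Theorem 13(1), at level $t$ and below, the cluster containing $A\cap X_n$ meets $A'$. At any higher level, a highest point $x$ of a large cluster has $k$ neighbors in the closed lower half of $B(x,\delta_n(t))$. Thinness gives $f(x)\ge2t(1-1/R)$, which exceeds $p$ for large $R$. Hence $x\in A'$. ∎

### 4.2. Slowly growing $k$

Now suppose that $k/\log n\to0$. Events of probability $e^{-O(k)}$ then occur in every region of fixed size. They provide seeds, but they also produce bad cubes, and we must check that fronts can get around these.

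Let $D$ be the union of the bad cubes of a Poisson process of intensity $nf$. Call a point *free* if, for every component of $D$, it lies in the unbounded component of the complement. Free points are regular. Put $\eta=\sqrt d\,\delta\log n$, so that $\eta=n^{-1/d+o(1)}$ and $\eta/\delta\to\infty$.

**Lemma 15.** *Fix a point $x$, a connected open set $\Omega$ and a compact set $K\subseteq\Omega$. With probability tending to $1$:*

1. *$x$ is free;*
2. *every connected set of diameter greater than $\eta$ contains a free point;*
3. *any two free points of $K$ are joined by a path of regular points in $\Omega$.*

*Proof.* Whether a cube is bad depends only on the process within $2R\delta$ of it. So among any $j$ cubes, a fixed proportion behave independently. The number of connected unions of $j$ cubes containing a given cube is at most exponential in $j$. By Lemma 12, a given cube therefore lies in a component of $D$ with at least $j$ cubes with probability at most $q_n^j$, where $q_n\to0$.

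A component of $j$ cubes that contains or surrounds $x$ includes one of $O(j^d)$ cubes near $x$. Since $\sum_jj^dq_n^j\to0$, we obtain (1).

Since $nq_n^{\log n}\to0$, we may assume that all components of $D$ have diameter at most $\eta$. Fill in the bounded complementary regions of each component. Any two of the resulting sets are disjoint or nested. So the points that are not free form a finite disjoint union of compact sets of diameter at most $\eta$, which gives (2).

For (3), first let $\Omega$ be a ball and $K$ the concentric ball of half the radius. A component $D_j$ of $D$ lies in the interior of a closed ball of radius $2\eta$. For large $n$, a free point of $K$ can escape this ball without touching $D_j$ or leaving $\Omega$. Since $\Omega$ minus the ball is connected, $D_j$ does not separate free points of $K$ in $\Omega$. By the separation principle, neither does $D$.

In general, cover $K$ by finitely many open balls that have connected union and whose doubles lie in $\Omega$. By (2), each non-empty intersection of two of them contains a free point, so the paths can be concatenated. ∎

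**Theorem 16.** *Suppose that $k\to\infty$ and $k/\log n\to0$. Let $\mathbf F$ be any of the four methods, with front threshold $\alpha$. For all fixed $x\ne y$,*
$$\alpha\,h_n^{\mathbf F}(x,y)\to m_f(x,y)\quad\text{in probability.}$$

*Proof.* We can couple $X_n$ so that, with probability tending to $1$, it lies between Poisson samples of intensities $(1\pm\varepsilon)nf$. By functoriality, it therefore suffices to treat a Poisson process $\mathcal P$ of intensity $nf$. Put $X=\mathcal P\cup\{x,y\}$ and fix a level $t$. The assertions below hold with probability tending to $1$, for a sufficiently large fixed $R$.

Suppose first that $\alpha t<m_f(x,y)$. We show that $x$ and $y$ share a large cluster. Choose $t'>t$ such that $x$ and $y$ lie in one component $\Omega$ of $\{f>\alpha t'\}$. For a connectivity method, Lemma 15 joins $x$ to $y$ by a path of regular points in $\Omega$, and Theorem 11 applies to this path.

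For a closure method, choose $\varepsilon>0$ with $(1-\varepsilon)t'>t$. Split $\mathcal P$ into independent processes $\mathcal P'$ and $\mathcal P''$, of intensities $(1-\varepsilon)nf$ and $\varepsilon nf$. Define regular and free points using $\mathcal P'$ and its own intensity, keeping the scale $\delta$. Then $X$ is $a$-thick at the regular points of $\Omega$, where $a=(1-\varepsilon)\alpha t'/t>\alpha$.

By Lemma 15(2), a fixed segment in $\Omega$ contains $n^{1/d-o(1)}$ free points at mutual distances greater than $\eta$. To make $\mathcal P''$ be $(\beta+1)$-thick at one of them, it is enough that each of boundedly many small tiles receive at least a fixed multiple of $k$ points. The counts are Poisson with means of order $k$, so this has probability at least $e^{-O(k)}=n^{-o(1)}$. Given $\mathcal P'$, these trials are independent, and so one succeeds. Theorem 5(1) starts a large cluster there. Lemma 15 and Theorem 6(1) or 9 carry it to both $x$ and $y$.

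Suppose next that $m_f(x,y)<s<\alpha t$. We show that $x$ and $y$ share no large cluster. By uniform continuity, every path from $x$ to $y$ has a subpath on which $f<s$ and whose diameter is at least a fixed positive constant. By Lemma 15(2), every such path contains a free point $z$ with $f(z)<s$.

For a closure method, a common cluster would give a polygonal path from $x$ to $y$ through active points, with steps at most $2\delta$. But $X$ is $s/t$-thin at the free point $z$ of this path. This contradicts Theorem 6(2) or 9.

For a connectivity method, choose $s'>s$ and $\varepsilon>0$ with $(1+\varepsilon)s'<2t$. Obtain $\mathcal P$ by independently deleting points from a process $\mathcal P'$ of intensity $(1+\varepsilon)nf$, and define regular and free points using $\mathcal P'$. Fix a closed ball containing $x$, $y$ and the support of $f$. Cover its intersection with $\{f\le s\}$ by finitely many closed balls $K_i$ whose doubles lie in $\{f<s'\}$.

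Each $K_i$ contains $n^{1/d-o(1)}$ free points farther than $\eta$ from each other and from $x$ and $y$. The ball of radius $R\delta$ about such a point holds $O(k)$ points of $\mathcal P'$, and all are deleted with probability at least $e^{-O(k)}$. These trials are independent given $\mathcal P'$, so each $K_i$ has a free point whose ball misses $X$.

By Lemma 15(3) and Theorem 10, the ball $B(z,R\delta)$ then misses the core for every free $z\in\bigcup K_i$. Every path from $x$ to $y$ along edges of $G$ passes through such a point $z$. So no path in the core joins $x$ to $y$. ∎

Theorem 16 concerns one pair at a time, and it does not assert Hartigan consistency, which allows no exceptional sample points. It does show that each method recovers the true hierarchy once $k$ is small enough for seeds to arise by chance. We have not treated the transition at $k$ proportional to $\log n$, where we expect an effective seed threshold between $\alpha$ and $\beta$. The value of $\alpha_d$ also remains open.
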